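# Max-sliced Wasserstein concentration for subgaussian measures beyond the rate $\sqrt{d/n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ samples in dimension $d$, the standard bound on the $p$th power of the max-sliced Wasserstein distance $\overline{\mathcal W}_p$ between the empirical and the true measure has order $\sqrt{d/n}$. Known improvements require log-concavity or a transport inequality, and so exclude discrete measures. We show that subgaussian tails suffice. For every 1-subgaussian measure on $\mathbb R^d$ and every $p\ge1$ we prove, up to logarithmic factors,
$$\mathbb E\big[\overline{\mathcal W}_p(\mu_n,\mu)^p\big]\lesssim (d/n)^{p/2}+d^{p/2}/n+d^{(5-p)_+/8}/\sqrt n .$$
Up to logarithms, this is the exact worst-case rate for all $n,d$ if $p\ge5$, and for $n\le d^{5/4}$ if $p\le2$. For $p\ge5$ the bound extends to Hilbert spaces, where $d$ is the effective rank of the variance proxy. For measures on $\mathbb R^d$ with independent subgaussian coordinates we find the worst-case rate, up to logarithms, for all $p,n,d$. The proofs rest on a uniform ratio bound in which a local density replaces the distribution function.

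## 1. Introduction

The Wasserstein distance $\mathcal W_p$ between a measure and its empirical version decays very slowly in high dimension. The max-sliced distance avoids this by comparing only one-dimensional marginals. For probability measures on a separable Hilbert space $\mathcal H$ it is
$$\overline{\mathcal W}_p(\mu,\nu)=\sup_{|\theta|=1}\mathcal W_p(\mu_\theta,\nu_\theta),$$
where $\mu_\theta$ is the law of $\langle x,\theta\rangle$ under $\mu$. Let $\mu_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $\mu$. Let $F_\theta$ and $F_{\theta,n}$ be the distribution functions of $\mu_\theta$ and $(\mu_n)_\theta$.

Han, Rush and Wiesel [12] asked for tight bounds on $\overline{\mathcal W}_p(\mu_n,\mu)$. On $\mathbb R^d$ they obtained
$$\mathbb E\big[\overline{\mathcal W}_p(\mu_n,\mu)^p\big]\lesssim\sqrt{d/n},\tag{1.1}$$
up to logarithms and a constant depending on a moment of order $s>2p$. They also asked whether stronger assumptions give better rates.

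Two effects combine in (1.1). First, the supremum of $|F_{\theta,n}-F_\theta|$ over exponentially many directions can have order $\sqrt{d/n}$. Second, if $\mu_\theta$ has a gap, the misplaced mass may have to travel a distance of order one. Both effects occur for the uniform measure on $\{-1,1\}^d$, so light tails remove neither of them. This leads to our question.

> Can both effects occur in the same directions for a subgaussian measure? In other words, does the slow rate $n^{-1/2}$ in (1.1) have to carry the factor $\sqrt d$?

We show that the answer is no for every $p>1$. From now on $\lesssim$ hides powers of $\log(2nd)$ and constants depending on $p$. Every 1-subgaussian measure on $\mathbb R^d$ satisfies
$$\mathbb E\big[\overline{\mathcal W}_2(\mu_n,\mu)\big]\lesssim\sqrt{\frac dn}+\frac{d^{3/16}}{n^{1/4}},\qquad 
\mathbb E\big[\overline{\mathcal W}_p(\mu_n,\mu)\big]\lesssim\frac{\sqrt d}{n^{1/p}}+\frac1{n^{1/(2p)}}\quad(p\ge5).$$
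The first bound improves polynomially on $(d/n)^{1/4}$ once $n\ge d^{1+\varepsilon}$. For $n\le d^{5/4}$, it says that all marginals are learned in $\mathcal W_2$ at the rate of the sample mean. The second bound is optimal up to logarithms for all $n$ and $d$. For independent coordinates we also remove the factor $d^{3/16}$. Whether this is possible for all subgaussian measures is left open here.

The proof of (1.1) in [12] compares $|F_{\theta,n}(t)-F_\theta(t)|$ with the square root of a tail probability. We compare it with the square root of the average density of $\mu_\theta$ near $t$ (Theorem 3.4). The dimension-dependent error is then small exactly where transport is expensive.

The main step is a Gaussian comparison that needs no independence between coordinates (Proposition 4.4). Any large enough family of directions can be reweighted so that quadratic forms concentrate on it. After centring the directions, the marginal of a subgaussian vector along a random one of them is a Gaussian scale mixture, up to a small smoothing and a multiplicative error. We prove this by contracting the vector along a flow that acts on these marginals approximately as the backward heat equation.

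### 1.1. Related Work

**General measures.** Bartl and Mendelson [3] proved the rate $(d/n)^{1/4}$ for $\overline{\mathcal W}_2$, for isotropic measures with more than four bounded marginal moments and a well-behaved norm. They showed that it is optimal in their class. They also showed that it is optimal for subgaussian measures at confidence level $1-e^{-cd}$. This is consistent with our results, which concern expectations and polynomially small failure probabilities.

Boedihardjo [5] obtained essentially sharp bounds for $p=1$, and the rate $Rn^{-1/(2p)}$ on a ball of radius $R$. For an isotropic measure $R\ge\sqrt d$. See [20] for kernels and [4] for general function classes with $p=1$.

**Regular measures.** Niles-Weed and Rigollet [16, Proposition 8] proved the additive rate $\sqrt{d/n}+n^{-1/(2p)}$, up to a logarithm, for $p\le2$ under the transport inequality $T_p$. For $p>1$ this inequality already fails for a two-point measure. Fast rates for log-concave measures appear in [3, 15].

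**Methods.**

- That typical marginals are Gaussian mixtures goes back to Sudakov [19] and Diaconis and Freedman [9]. There the direction is uniformly distributed, whereas ours comes from an arbitrary large family.
- The reverse Minkowski theorem [17] is a lattice analogue of the scarcity of directions with gaps.
- Our reweighting is a variational form of the postselection and reweighting arguments in [1, 2].
- Observing a measure through Gaussian noise is the device behind stochastic localization [10, 11]. Our use of it was suggested by the argument of Katz and Trevisan [13] for locally decodable codes.
- For independent coordinates we use a head–tail decomposition as in [18] and Lindeberg's method as in [6].
- The Gaussian perturbation of $\theta$ in Section 4.4 is the PAC-Bayesian method of [7, 14].

### 1.2. Notation

We write $|\cdot|$ for the norm of $\mathcal H$ and for the Hilbert–Schmidt norm of a tensor. For a scalar or vector $Z$, $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$. The symbol $\mathbb E_\xi$ means integration over $\xi$ only. For a symmetric tensor $A$, $A[y]$ is its contraction with $y$ in one index and $A[y^k]$ its contraction in $k$ indices. We put
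$$H_{\theta,t}=\{x:\langle x,\theta\rangle\le t\},\qquad \eta_\theta(t,w)=\mu_\theta([t-w,t+w]).$$

Throughout, $n\ge2$, $\delta\in(0,1/2]$ and $\ell=\log(2nd/\delta)$. Constants $c,C>0$ depend at most on $p$, and $K$ denotes a quantity of the form $C\ell^C$. All three may change from line to line.

### 1.3. Organization of the paper

Section 2 gives the assumptions and Section 3 the results. All proofs are in Section 4. Section 5 describes what remains open.

## 2. Subgaussian measures on Hilbert spaces

A random vector $Z$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle y,Z\rangle}\le e^{\sigma^2|y|^2/2}$ for all $y$. It is then centred, and $\|\langle y,Z\rangle\|_r\le C\sigma|y|\sqrt r$. By Jensen's inequality, the property is preserved by conditional expectations and by convex combinations of possibly dependent vectors. Let $X\sim\mu$.

**Assumption 2.1.** There is a positive semidefinite trace-class operator $\Sigma$ with $\|\Sigma\|_{\rm op}=1$ such that $\mathbb Ee^{\langle y,X\rangle}\le e^{\langle y,\Sigma y\rangle/2}$ for all $y\in\mathcal H$.

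The centring and normalisation lose no generality. Let $(e_j)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$ and $\lambda_1=1$. Put
$$d=\operatorname{tr}\Sigma,\qquad d(w)=\sum_j\frac{\lambda_j}{\lambda_j+w^2}.$$
Then $1/2\le d(w)\le d/w^2$ for $w\le1$. In the finite dimensional case we take $\mathcal H=\mathbb R^d$ and $\Sigma=I$. The assumption then says that $X$ is 1-subgaussian, and $d(w)\le d$.

Some of our bounds improve under a second assumption.

**Assumption 2.2.** The coordinates $\langle X,e_j\rangle$ are independent.

## 3. Main results

Assumption 2.1 is in force throughout. **Every statement involving $\alpha$ holds with $\alpha=8$. It holds with $\alpha=2$ if Assumption 2.2 is also satisfied.**

### 3.1. The finite dimensional case

Let $\mathcal H=\mathbb R^d$, $\Sigma=I$ and $p\ge1$. Define
$$R_\alpha(n,d)=\Big(\frac dn\Big)^{p/2}+\frac{d^{p/2}}n+\frac{d^{\left(\frac12-\frac{p-1}\alpha\right)_+}}{\sqrt n}.$$

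**Theorem 3.1 (Concentration of $\overline{\mathcal W}_p$).** With probability at least $1-\delta$,
$$\overline{\mathcal W}_p(\mu_n,\mu)^p\le C\ell^C R_\alpha(n,d).$$

**Theorem 3.2 (Expectation of $\overline{\mathcal W}_p$).** We have
$$\mathbb E\big[\overline{\mathcal W}_p(\mu_n,\mu)^p\big]\le C\log(2nd)^C R_\alpha(n,d).$$
In both theorems $C$ depends only on $p$.

**Proposition 3.3 (Lower bound).** The uniform measure on $\{-1,1\}^d$ satisfies Assumptions 2.1 and 2.2, and $\mathbb E[\overline{\mathcal W}_p(\mu_n,\mu)^p]\ge cR_2(n,d)$ for all $n,d$.

For independent coordinates, Theorem 3.2 is therefore optimal up to logarithms for all $p,n,d$. For general subgaussian measures, $R_8$ and $R_2$ have the same order in each of these cases:

- $p\ge5$;
- $2\le p\le5$ and $n\le d^{5(p-1)/4}$;
- $1\le p\le2$ and $n\le d^{5/4}$.

The next result explains the improvement over (1.1).

**Theorem 3.4 (Uniform ratio bounds).** With probability at least $1-\delta$, for all unit $\theta$, all $t\in\mathbb R$ and all $w\in[1/n,1]$,
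$$|F_{\theta,n}(t)-F_\theta(t)|\le C\ell^C\left(\sqrt{\frac dn\cdot\frac{\eta_\theta(t,w)}w}+\frac dn+\frac{w^{-\alpha/2}}{\sqrt n}\right).$$
The constant $C$ is absolute.

### 3.2. The infinite dimensional case

Now let $\mathcal H$ and $\Sigma$ be arbitrary, with $d=\operatorname{tr}\Sigma$. No rate of eigenvalue decay is required.

**Theorem 3.5 (Concentration and expectation of $\overline{\mathcal W}_p$).** Let $p\ge5$. With probability at least $1-\delta$,
$$\overline{\mathcal W}_p(\mu_n,\mu)^p\le C\ell^C\Big(\frac{d^{p/2}}n+\frac1{\sqrt n}\Big).$$
The same bound holds in expectation with $\log(2nd)$ in place of $\ell$. Conversely, for every $\Sigma$, some measure satisfying Assumption 2.1 has $\mathbb E[\overline{\mathcal W}_p(\mu_n,\mu)^p]\ge c(d^{p/2}/n+n^{-1/2})$ for all $n$.

Halfspaces shatter linearly independent points, so in infinite dimension $F_{\theta,n}-F_\theta$ need not be uniformly small. It becomes small once we allow a horizontal shift.

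**Theorem 3.6 (Uniform bands).** There is an absolute constant $C$ such that the following holds with
$$\Delta(w)=C\ell^C\left(\frac{d(w)}{nw}+\sqrt{\frac{d(w)\wedge w^{-\alpha}}n}\right).$$
With probability at least $1-\delta$, for all unit $\theta$, all $t\in\mathbb R$ and all $w\in[1/n,1]$,
$$F_\theta(t-w)-\Delta(w)\le F_{\theta,n}(t)\le F_\theta(t+w)+\Delta(w).$$

## 4. Proofs

In Sections 4.1–4.3, $L\ge2$ is an integer, $\Omega\ge1$, and all constants are absolute. We let $N$ be a standard normal variable independent of everything else, and write $P_v\psi(u)=\mathbb E\psi(u+\sqrt vN)$.

### 4.1. Two auxiliary results

Let $\mathcal T$ be the set of functions $\psi:\mathbb R\to[e^{-L},2]$ that are Fourier transforms of finite complex measures on $[-\Omega,\Omega]$ and satisfy
$$|\psi^{(k)}|\le\Omega^k\psi\qquad\text{for all }k\ge1.$$
This class contains the constant $e^{-L}$ and is preserved by translations and by $P_v$. For $\psi\in\mathcal T$, the function $\log\psi$ is $\Omega$-Lipschitz.

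If a random variable $\Psi$ takes values in $[e^{-L},2]$, Hölder's inequality gives
$$\mathbb E[\Psi|Z|]\le2^{1/L}\|Z\|_L(\mathbb E\Psi)^{1-1/L}\le4\|Z\|_L\,\mathbb E\Psi.\tag{4.1}$$
This is how moment bounds will become multiplicative errors.

**Lemma 4.1.** There is a constant $C_1\ge1$ with the following property. For every bounded interval $I$ there is $\psi\in\mathcal T$ such that $\psi\ge1$ on $I$, and $\psi\le2e^{-L}$ at distance more than $C_1L/\Omega$ from $I$.

*Proof.* Put $\beta=\Omega/e$ and $\zeta=(2L\zeta_0+\zeta_1+\dots+\zeta_L)/\beta$, with independent summands. Here $\zeta_0$ has density proportional to $(\sin x/x)^{2L}$, and the others have density $e^{-|x|}/2$. The characteristic function of $\zeta$ vanishes outside $[-\beta,\beta]$. Also $\mathbb P(|\zeta|>\varrho)\le e^{-L}$ for $\varrho=CL/\Omega$.

Let $g(u)=\mathbb P(\operatorname{dist}(u+\zeta,I)\le\varrho)$. For $k\le L$, placing one derivative on each of $k$ Laplace densities gives $|g^{(k)}|\le\beta^kg$. For $k>L$, Bernstein's inequality for band-limited functions gives $|g^{(k)}|\le\beta^k\le\Omega^ke^{-L}$. Take $\psi=g+e^{-L}$. ∎

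**Definition 4.2.** A finitely supported random vector $\xi$ in $\mathbb R^D$ is *$h$-regular* if $|\xi|\le2$, $\xi$ is $h$-subgaussian, and
$$\big\|Q[\xi^2]-\mathbb EQ[\xi^2]\big\|_r\le C_0h\sqrt r\,\|Q\xi\|_{2r}\tag{4.2}$$
for every symmetric matrix $Q$ and every $r\ge1$. Here $C_0$ is the absolute constant produced by the next proof.

**Lemma 4.3.** Let $\theta_1,\dots,\theta_M$ lie in the unit ball of $\mathbb R^D$, and let $0<h\le1$. There is a random index $I$ such that $\theta_I-\mathbb E\theta_I$ is $h$-regular and $\mathbb P(I=i)\le(D+2)^{1/h^2}/M$ for all $i$.

*Proof.* Put $\tau=h^{-2}$ and consider the unit vectors $z_i=(\theta_i,1,\sqrt{1-|\theta_i|^2})/\sqrt2$ in $\mathbb R^{D+2}$. For $\varepsilon\in(0,1)$ let $Z_i=(1-\varepsilon)z_iz_i^T+\varepsilon\,\mathrm{Id}/(D+2)$. On symmetric matrices define
$$\Phi(H)=\log\Big(\frac1M\sum_ie^{\tau\operatorname{tr}(HZ_i)}\Big)-\tau\log\operatorname{tr}e^H.$$
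Adding a multiple of the identity to $H$ does not change $\Phi$, so we normalise $\lambda_{\max}(H)=0$. Then $\Phi(H)\le\tau\varepsilon\operatorname{tr}H/(D+2)$, so a maximiser $H$ exists.

Let $\nu_i$ be the probabilities proportional to $e^{\tau\operatorname{tr}(HZ_i)}$. These exponentials are at most 1, and their average is at least $e^{\Phi(0)}=(D+2)^{-\tau}$. Hence $\nu_i\le(D+2)^\tau/M$.

The first-order condition says that $\rho=e^H/\operatorname{tr}e^H$ equals $\sum_i\nu_iZ_i$. Maximality and the Golden–Thompson inequality $\operatorname{tr}e^{H+Q}\le\operatorname{tr}(e^He^Q)$ give
$$\sum_i\nu_ie^{\tau\operatorname{tr}(QZ_i)}\le(\operatorname{tr}\rho e^Q)^\tau.$$
Let $\varepsilon\to0$ along a sequence on which $\nu$ converges. Let $I$ have the limit law, and put $z=z_I$ and $\xi=\theta_I-\mathbb E\theta_I$. Then
$$\mathbb Ee^{\tau z^TQz}\le\big(\mathbb E\,z^Te^Qz\big)^\tau\qquad\text{for all symmetric }Q.\tag{4.3}$$

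By the spectral theorem, $\mathbb E\,z^Te^{sQ}z=\mathbb Ee^{s\chi}$ for a random variable $\chi$ with
$$|\chi|\le\|Q\|_{\rm op},\qquad\mathbb E\chi=\mathbb Ez^TQz,\qquad\mathbb E\chi^2=\mathbb E|Qz|^2.$$
We can write $\langle y,\theta_I\rangle=z^TQz$ with $\|Q\|_{\rm op}=|y|$. So (4.3) and Hoeffding's lemma show that $\xi$ is $h$-subgaussian.

Next, $\xi=Pz$ for a matrix $P$ with $\|P\|_{\rm op}\le2$. Apply (4.3) to multiples of $P^TQP$ and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives the Bernstein bound
$$\big\|Q[\xi^2]-\mathbb EQ[\xi^2]\big\|_r\le C\big(h\sqrt r\,\|Q\xi\|_2+h^2r\|Q\|_{\rm op}\big).$$
Use this for the spectral part of $Q$ with eigenvalues in $[-R,R]$. The quadratic form of the remaining part is at most $|Q\xi|^2/R$ in absolute value. The choice $R=\|Q\xi\|_{2r}/(h\sqrt r)$ gives (4.2). ∎

### 4.2. A multiplicative Gaussian comparison

Let $S$ take finitely many values. We say that a real random variable $Z$ is *comparable to $\sqrt VN$ given $S$* if
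$$\tfrac12\,\mathbb E\psi_S(Z)\le\mathbb E\psi_S(\sqrt VN)\le2\,\mathbb E\psi_S(Z)$$
for every choice of functions $\psi_s\in\mathcal T$. Below, $c_0$ is a sufficiently small absolute constant.

**Proposition 4.4.** Let $X$ be a bounded 1-subgaussian vector in $\mathbb R^D$ with $D\le e^L$, and let $S$ take at most $e^L$ values. Let $\xi$ be independent of $(X,S)$ and $h$-regular, where $h=c_0L^{-2}\Omega^{-4}$. Then there is a function $V\ge0$ of $(X,S)$, with $\|V\|_L\le CL^{3/2}$, such that $\langle X,\xi\rangle$ is comparable to $\sqrt VN$ given $S$.

We first construct the vector field along which $X$ will be contracted.

**Lemma 4.5.** Let $X$ and $\xi$ be as in Proposition 4.4, but let $S$ take any finite number $M$ of values. Let $G$ be an independent standard Gaussian vector, and put
$$Y=X+2G,\qquad m=\mathbb E[X\mid Y,S],\qquad\bar m=\mathbb E_Gm,\qquad u=\langle X,\xi\rangle.$$

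1. We have $\|\bar m\|_{2L}\le\frac12\|X\|_{2L}+C\sqrt{L+\log M}$.
2. There is a function $\bar v\ge0$ of $(X,S)$, with $\|\bar v\|_r\le C\sqrt r$ for all $r\ge1$, such that for every choice of $\psi_s\in\mathcal T$,
$$\Big|\mathbb E\big[\langle X-\bar m,\xi\rangle\psi_S'(u)-\bar v\,\psi_S''(u)\big]\Big|\le CLh\Omega^4\,\mathbb E\psi_S(u).$$

The constant $C$ does not depend on $c_0\le1$.

*Proof.* (1) Let $\varphi$ be the density of $2G$, and let $f(y,s)$ be the joint density of $(Y,S)$. Given $(Y,S)=(y,s)$, the law of $X$ has density at most $\varphi(y-x)/f(y,s)$ with respect to its unconditional law. By the Donsker–Varadhan inequality and subgaussianity, $|m|^2/2$ is at most the corresponding relative entropy. Thus
$$\frac{|m|^2}2\le\mathbb E\Big[\frac{|X|^2}8+\frac{\langle X,G\rangle}2+U\ \Big|\ Y,S\Big],\qquad U=\log\frac{\varphi(Y)}{f(Y,S)}.$$
Since $\mathbb Ee^U\le M$, we have $\|U_+\|_L\le\log M+L$. With $R=\|X\|_{2L}$, it follows that
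$$\|m\|_{2L}^2\le R^2/4+\sqrt LR+2\log M+2L.$$
Jensen's inequality gives (1).

(2) *Step 1: an exact expansion.* As a function of $(y,s)$,
$$m(y,s)=4\nabla_y\log\mathbb E\big[e^{\langle y,X\rangle/4-|X|^2/8}\mid S=s\big].$$
So $m$ is the gradient of a convex function. It and each of its derivatives are bounded.

Define the symmetric $(k+1)$-tensors $A_k=4^k\,\mathbb E_G\nabla^km(X+2G,S)$, so that $A_0=\bar m$. Parseval's identity for the Hermite expansion in $G$ reads
$$\sum_{k\ge0}\frac{|A_k[y]|^2}{4^kk!}=\mathbb E_G\langle y,m\rangle^2=:q(y).\tag{4.4}$$
The generating function of the Hermite polynomials gives
$$\mathbb E_G\big[\langle m,\xi\rangle e^{2i\omega\langle G,\xi\rangle+2\omega^2|\xi|^2}\big]=\sum_{k\ge0}\frac{(i\omega)^k}{k!}A_k[\xi^{k+1}].$$
By (4.4), this series converges uniformly for $|\omega|\le\Omega$.

The definition of $m$ implies, for every $s$ and $\omega$,
$$\mathbb E\big[1_{\{S=s\}}\langle X-m,\xi\rangle e^{i\omega\langle Y,\xi\rangle+2\omega^2|\xi|^2}\big]=0.$$
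Integrate out $G$, multiply by $i\omega$, integrate against the measure representing $\psi_s$, and sum over $s$. We obtain
$$\mathbb E\big[\langle X-\bar m,\xi\rangle\psi_S'(u)\big]=\sum_{k\ge1}\frac1{k!}\,\mathbb E\big[A_k[\xi^{k+1}]\,\psi_S^{(k+1)}(u)\big].\tag{4.5}$$
From now on write $\Psi=\psi_S(u)$.

*Step 2: the terms $k=1,2$.* Write $2G=\sqrt2G_1+\sqrt2G_2$ with independent standard Gaussian vectors. Put
$$\Gamma=4\,\mathbb E_{G_2}\nabla m(Y,S)\succeq0,\qquad\gamma=\mathbb E_\xi\Gamma[\xi^2],\qquad\bar v=\mathbb E_{G_1}\gamma.$$
Gaussian integration by parts gives $\Gamma\xi=2\sqrt2\,\mathbb E_{G_2}[\langle m,\xi\rangle G_2]$, and hence $|\Gamma\xi|^2\le8\,\mathbb E_{G_2}\langle m,\xi\rangle^2$. The vector $m$ is 1-subgaussian and independent of $\xi$. Therefore $\|\Gamma\xi\|_r$, $\|\gamma\|_r$ and $\|\bar v\|_r$ are all at most $C\sqrt r$. Applying (4.2) conditionally on $\Gamma$, we get
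$$\big\|\Gamma[\xi^2]-\gamma\big\|_L\le ChL.\tag{4.6}$$
Since $A_1=\mathbb E_{G_1}\Gamma$, this gives $\|A_1[\xi^2]-\bar v\|_L\le ChL$.

Integration by parts in $G_1$ gives
$$\frac{A_2[\xi^3]}{2\sqrt2}=\mathbb E_{G_1}\big[(\Gamma[\xi^2]-\gamma)\langle G_1,\xi\rangle\big]+\big\langle\mathbb E_{G_1}[\gamma G_1],\xi\big\rangle.$$
By Cauchy–Schwarz and (4.6), the first term has norm $\|\cdot\|_L$ at most $ChL$. So does the second, because $\xi$ is $h$-subgaussian and $|\mathbb E_{G_1}[\gamma G_1]|^2\le\mathbb E_{G_1}\gamma^2$.

By (4.1), the terms $k=1,2$ of (4.5) therefore add up to $\mathbb E[\bar v\psi_S''(u)]$, with an error of at most $CLh\Omega^3\,\mathbb E\Psi$.

*Step 3: the terms $k\ge3$.* Condition on $(X,S)$ and put
$$B_0=\mathbb E_\xi[\Psi\,\xi\xi^T],\qquad B=B_0+e^{-2L}\mathrm{Id},\qquad T_k=\mathbb E_\xi\big[\psi_S^{(k+1)}(u)\,\xi^{\otimes(k+1)}\big].$$
Let $W$ act as $B^{1/4}$ on each of the first two indices of a tensor. By Cauchy–Schwarz,
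$$\sum_{k\ge3}\frac{|\langle A_k,T_k\rangle|}{k!}\le\sqrt{I_1I_2},\qquad I_1=\sum_{k\ge3}\frac{|WA_k|^2}{4^kk!},\quad I_2=\sum_{k\ge3}\frac{4^k|W^{-1}T_k|^2}{k!}.$$

Let $(b_i,y_i)$ be the eigenpairs of $B$. The symmetry of $A_k$ and the inequality $\sqrt{b_ib_j}\le(b_i+b_j)/2$ give $|WA_k|^2\le\sum_ib_i|A_k[y_i]|^2$. So (4.4) implies
$$I_1\le\sum_ib_iq(y_i)=\mathbb E_\xi[\Psi q(\xi)]+e^{-2L}\,\mathbb E_G|m|^2.$$
We have $\|q(\xi)\|_L\le CL$ and $\mathbb E|m|^2\le D\le e^L$. Hence (4.1) gives $\mathbb EI_1\le CL\,\mathbb E\Psi$.

For $I_2$, let $\tilde\xi$ be an independent copy of $\xi$. Put $\tilde\Psi=\psi_S(\langle X,\tilde\xi\rangle)$ and $\varrho=|\langle\xi,\tilde\xi\rangle|$. Expanding the square,
$$|W^{-1}T_k|^2\le\Omega^{2k+2}\,\mathbb E_{\xi,\tilde\xi}\big[\Psi\tilde\Psi\langle\xi,B^{-1/2}\tilde\xi\rangle^2\varrho^{k-1}\big].$$
Summing over $k\ge3$,
$$I_2\le64\,\Omega^8\,\mathbb E_{\xi,\tilde\xi}\big[\Psi\tilde\Psi\langle\xi,B^{-1/2}\tilde\xi\rangle^2\varrho^2e^{4\Omega^2\varrho}\big].$$
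On the event $\{\varrho\le8h\sqrt L\}$ we have $\varrho^2e^{4\Omega^2\varrho}\le Ch^2L$. Moreover,
$$\mathbb E_{\xi,\tilde\xi}\big[\Psi\tilde\Psi\langle\xi,B^{-1/2}\tilde\xi\rangle^2\big]=\operatorname{tr}(B_0^2B^{-1})\le\operatorname{tr}B_0\le4\,\mathbb E_\xi\Psi.$$

The complementary event has probability at most $2e^{-8L}$, because $\langle\xi,\tilde\xi\rangle$ is $2h$-subgaussian. On it we use $\Psi\tilde\Psi\langle\xi,B^{-1/2}\tilde\xi\rangle^2\le64e^{2L}$. By Cauchy–Schwarz, its contribution to the expectation is at most $Ch^2e^{-2L}\le Ch^2\,\mathbb E_\xi\Psi$.

Thus $\mathbb EI_2\le C\Omega^8h^2L\,\mathbb E\Psi$. The terms $k\ge3$ of (4.5) contribute at most $\sqrt{\mathbb EI_1\,\mathbb EI_2}\le CLh\Omega^4\,\mathbb E\Psi$. ∎

*Proof of Proposition 4.4.* Put $J=\lceil L/h\rceil$, $X^{(0)}=X$ and $v_0=0$. Given $X^{(j)}$ and $v_j$, apply Lemma 4.5 to $X^{(j)}$ and $S_j=(S,v_j)$. This yields $\bar m_j$ and $\bar v_j$. Round $\bar v_j\wedge h^{-1}$ down to a multiple $\tilde v_j$ of $h$, and set
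$$X^{(j+1)}=(1-h)X^{(j)}+h\bar m_j,\qquad v_{j+1}=v_j+2h\tilde v_j.$$
These are functions of $(X,S)$, and every $X^{(j)}$ is bounded and 1-subgaussian. Put $V=v_J$. Then $\|V\|_L\le ChJ\sqrt L\le CL^{3/2}$.

The variable $v_j$ is a multiple of $2h^2$ in $[0,2J]$, so $S_j$ takes at most $3Le^Lh^{-3}$ values. Lemma 4.5(1) gives
$$\|X^{(j+1)}\|_{2L}\le(1-h/2)\|X^{(j)}\|_{2L}+Ch\sqrt{L+\log(1/h)}.$$
Since $\|X\|_{2L}\le C\sqrt{DL}\le Ce^{L/2}\sqrt L$, we conclude that
$$\|X^{(J)}\|_{2L}\le C\sqrt{L+\log(1/h)}.\tag{4.7}$$

Fix functions $\psi_s\in\mathcal T$. Put $\phi_j=P_{v_j}\psi_S$, $u_j=\langle X^{(j)},\xi\rangle$ and $E_j=\mathbb E\phi_j(u_j)$. Note that $\phi_j\in\mathcal T$ is determined by $S_j$. To compare $E_j$ with $E_{j+1}$, let
$$b=\langle X^{(j)}-\bar m_j,\xi\rangle,\qquad F(s)=P_{2sh\tilde v_j}\phi_j(u_j-shb),\qquad y=h(\tilde v_j\Omega^2+|b|\Omega).$$
Then $F(0)=\phi_j(u_j)$ and $F(1)=\phi_{j+1}(u_{j+1})$. The heat equation gives $|F'|\le yF$ and $|F''|\le y^2F$. Hence
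$$|F(1)-F(0)-F'(0)|\le y^2e^yF(0),\qquad F'(0)=h\big(\tilde v_j\phi_j''(u_j)-b\,\phi_j'(u_j)\big).$$
We have $\|y\|_r\le Ch\Omega^2\sqrt r$ for all $r$, so $\|y^2e^y\|_L\le CLh^2\Omega^4$. Also $0\le\bar v_j-\tilde v_j\le h+h\bar v_j^2$. Lemma 4.5(2) and (4.1) now yield
$$|E_{j+1}-E_j|\le CLh^2\Omega^4E_j.$$
Over $J$ steps this gives $|\log(E_J/E_0)|\le CL^2h\Omega^4=Cc_0$.

Finally, $|\phi_J(u_J)-\phi_J(0)|\le\Omega|u_J|\,(\phi_J(u_J)+\phi_J(0))$. By (4.7),
$$\Omega\|u_J\|_L\le C\Omega h\sqrt{L(L+\log(1/h))}\le C\sqrt{c_0}.$$
So (4.1) shows that $\mathbb E\phi_J(0)=\mathbb E\psi_S(\sqrt VN)$ is within a factor $1+C\sqrt{c_0}$ of $E_J$. A small enough $c_0$ completes the proof. ∎

For independent summands a much larger $h$ is allowed.

**Proposition 4.6.** Suppose $\Omega\le e^L$. Let $Z_1,\dots,Z_D$ be independent real random variables, with $Z_j$ being $\sigma_j$-subgaussian. Suppose that $\sum_j\sigma_j^2\le1$ and $\max_j\sigma_j\le h=c_0L^{-2}\Omega^{-1}$. Put $V=\sum_j\operatorname{Var}Z_j$. Then $\sum_jZ_j$ is comparable to $\sqrt VN$ given any finitely valued $S$ independent of $(Z_j)$.

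*Proof.* It suffices to treat a single $\psi\in\mathcal T$. Put $v_j=\sum_{i\le j}\operatorname{Var}Z_i$, $\phi_j=P_{v_j}\psi$ and $E_j=\mathbb E\phi_j(\sum_{i>j}Z_i)$. Gaussian integration by parts and (4.1) give
$$|(P_v\psi)'''|\le Cg(v)P_v\psi,\qquad g(v)=\min\big(\Omega,\sqrt{L/v}\big)^3.$$
Splitting at $|Z_j|=4\sigma_j\sqrt L$ shows that
$$\mathbb E\big[|Z_j|^3e^{\Omega|Z_j|}\big]\le Ch\big(\sqrt L\operatorname{Var}Z_j+\sigma_j^2e^{-2L}\big).$$
The same bound holds for a centred Gaussian variable with the variance of $Z_j$.

Now replace $Z_j$ by this Gaussian variable. Use Taylor's formula, the Lipschitz property of $\log\phi_{j-1}$, and $\phi_{j-1}(x)\le C\,\mathbb E\phi_{j-1}(x+Z_j)$. This gives
$$|E_j/E_{j-1}-1|\le Ch\,g(v_{j-1})\big(\sqrt L\,(v_j-v_{j-1})+\sigma_j^2e^{-2L}\big).$$
Since $g$ is non-increasing,
$$\sum_jg(v_{j-1})(v_j-v_{j-1})\le\int_0^\infty g+h^2\Omega^3\le CL\Omega.$$
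So the relative errors add up to at most $Ch\Omega L^{3/2}\le Cc_0$. ∎

### 4.3. Halfspaces with little mass near their boundary

A Gaussian variable is unlikely to cross a threshold unless it has mass near that threshold. The comparison transfers this property.

**Lemma 4.7.** Let $0<w\le1$ and $\Omega=4C_1L/w$. Let $a$ be a finitely valued real random variable. Let $Z$ be comparable to $\sqrt VN$ given $a$, where $\|V\|_L\le CL^{3/2}$. If $\mathbb P(|U_0-a-Z|>w/2)\le Ce^{-L}$, then
$$\mathbb P\big(\{U_0\le0\}\triangle\{a\le0\}\big)\le\frac{CL^2}w\big(\mathbb P(|U_0|\le w)+e^{-L}\big).$$

*Proof.* Put $U=a+Z$, $U'=a+\sqrt VN$ and $\eta=\mathbb P(|U_0|\le w)$. For intervals $I_a$ depending on $a$, Lemma 4.1 gives
$$\mathbb P(U\in I_a)\le4\,\mathbb P\big(\operatorname{dist}(U',I_a)\le w/4\big)+4e^{-L}.$$
The same holds with $U$ and $U'$ exchanged. Unbounded intervals are covered by monotone convergence. In particular,
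$$\mathbb P(|U'|\le w/4)\le4\eta+Ce^{-L},$$
$$\mathbb P(a>0,\,U_0\le0)\le\eta+4\,\mathbb P(a>0,\,U'\le-w/4)+Ce^{-L}.$$

For $R=CL^2$, Markov's inequality gives $\mathbb P(|\sqrt VN|>R)\le e^{-L}$. Given $a>0$ and $V>0$, the density of $U'$ increases on $(-\infty,0]$. Therefore
$$\mathbb P(a>0,\,U'\le-w/4)\le\frac{4R}w\,\mathbb P(|U'|\le w/4)+e^{-L}.$$
The event $\{a\le0,\,U_0>0\}$ is treated symmetrically. ∎

We now return to the measure $\mu$ of Section 3. What matters in the next statement is that the error is linear in the average density $\eta_\theta(t,w)/w$.

**Proposition 4.8.** Let $0<w\le1$ and $\Lambda=\log(2nd/w)$. There is a family $\mathcal N_w$ of Borel sets, with $\log|\mathcal N_w|\le C\Lambda^{13}w^{-\alpha}$, such that for all unit $\theta$ and all $t$,
$$\min_{B\in\mathcal N_w}\mu(H_{\theta,t}\triangle B)\le C\Lambda^2\,\frac{\eta_\theta(t,w)}w+\frac1n.$$

*Proof.* Take $L=\lceil C_2\Lambda\rceil$ with $C_2$ large, and $\Omega=4C_1L/w\le e^L$. We include $\emptyset$ and $\mathcal H$ in $\mathcal N_w$, which settles $|t|>\sqrt{2L}$. The remaining thresholds lie within $w/10$ of at most $CL/w$ points $t_0\in[-\sqrt{2L},\sqrt{2L}]$. We treat each $t_0$ separately.

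Let $\Pi$ be the projection onto the span of the $e_j$ with $\lambda_j>e^{-L/2}$. Its rank satisfies $D\le de^{L/2}\le e^L$. For each unit $\theta$, the variable $\langle X,\theta-\Pi\theta\rangle$ is $e^{-L/4}$-subgaussian. Its absolute value therefore exceeds $w/10$ with probability at most $e^{-L}$. Write $[x]$ for a point of $(w/10)\mathbb Z\cap[-L,L]$ nearest to $x$.

*The case $\alpha=8$.* Let $\tilde X$ be the conditional expectation of $\Pi X$ with respect to a finite partition of $\mathcal H$. Choose the partition so that $\mathbb P(|\tilde X-\Pi X|>w/10)\le e^{-L}$. Then $\tilde X$ is bounded and 1-subgaussian.

Fix a dyadic $\eta\in[e^{-L},1]$. Consider halfspaces $H_i=H_{\theta_i,t_i}$, $i\le M$, with $|t_i-t_0|\le w/10$ and $\eta_{\theta_i}(t_i,w)\le\eta$. Apply Lemma 4.3 to the vectors $\Pi\theta_i$ with $h=c_0L^{-2}\Omega^{-4}$, taking $I$ independent of $X$. Put
$$\bar\theta=\mathbb E\,\Pi\theta_I,\quad a=[\langle\tilde X,\bar\theta\rangle-t_0],\quad Z=\langle\tilde X,\Pi\theta_I-\bar\theta\rangle,\quad U_0=\langle X,\theta_I\rangle-t_I.$$
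Then $\mathbb P(|U_0-a-Z|>w/2)\le Ce^{-L}$. Proposition 4.4 with $S=a$, followed by Lemma 4.7, gives
$$\mathbb E\,\mu\big(H_I\triangle\{a\le0\}\big)\le\epsilon:=CL^2\eta/w.$$

Suppose now that $\mu(H_i\triangle H_j)>4\epsilon$ for all $i\ne j$. At most one $H_i$ is then within $2\epsilon$ of $\{a\le0\}$. By Markov's inequality, $I$ equals that index with probability at least $1/2$. Hence
$$M\le2(D+2)^{1/h^2}\le\exp(CL^{13}w^{-8}).$$

For each $t_0$ and $\eta$, add a maximal such separated family to $\mathcal N_w$. Given $H_{\theta,t}$, use the least dyadic $\eta\ge\eta_\theta(t,w)\vee e^{-L}$. Some member of $\mathcal N_w$ is within $4\epsilon$ of $H_{\theta,t}$. The claim follows because $CL^2e^{-L}/w\le1/n$.

*The case $\alpha=2$.* Let $h=c_0L^{-2}\Omega^{-1}$. Write $\Pi\theta=\theta'+\theta''$, where $\theta'$ contains the coordinates exceeding $h$ in absolute value. There are at most $h^{-2}$ of these. Round them towards zero to multiples of $e^{-2L}$, obtaining $\tilde\theta$. Put
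$$a=[\langle X,\tilde\theta\rangle-t_0],\qquad Z=\langle X,\theta''\rangle,\qquad U_0=\langle X,\theta\rangle-t.$$
By Assumption 2.2, $a$ is independent of the summands of $Z$. Proposition 4.6 and Lemma 4.7 show that $B=\{a\le0\}$ has the required accuracy. There are at most $\exp(CL/h^2)\le\exp(CL^7w^{-2})$ such sets. ∎

### 4.4. Proofs of the uniform bounds

*Proof of Theorem 3.4.* We use the ratio inequality of [8, Exercises 3.3 and 3.4], as in [12, Lemma 6.1]. It applies to a class of sets with shatter coefficient $\mathcal S(2n)$. With probability at least $1-8\mathcal S(2n)e^{-n\epsilon^2/4}$, every $A$ in the class satisfies $|\mu_n(A)-\mu(A)|\le\epsilon\sqrt{\mu(A)\vee\mu_n(A)}$. On that event,
$$|\mu_n(A)-\mu(A)|\le\epsilon\sqrt{\mu(A)}+\epsilon^2.\tag{4.8}$$

By monotonicity of $\eta_\theta(t,\cdot)$ and a union bound, it suffices to fix a dyadic $w\in[1/(2n),1]$. Halfspaces have $\mathcal S(2n)\le(2n+1)^{d+1}$. If $w^{-\alpha}>d$, the claim follows from (4.8) for halfspaces with $\epsilon^2=Kd/n$.

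Otherwise $\log|\mathcal N_w|\le Kd$. Then (4.8) holds with $\epsilon^2=Kd/n$ for all sets $H_{\theta,t}\setminus B$ and $B\setminus H_{\theta,t}$ with $B\in\mathcal N_w$. Hoeffding's inequality and a union bound give $|\mu_n(B)-\mu(B)|\le Kw^{-\alpha/2}/\sqrt n$ for all $B\in\mathcal N_w$. Choose $B$ by Proposition 4.8 and add the three bounds. ∎

*Proof of Theorem 3.6.* Replacing $\theta$ by $-\theta$ and taking one-sided limits reduces the lower bound to the upper bound. It again suffices to fix a dyadic $w\in[1/(2n),1]$. The subgaussian tail bound and monotonicity in $t$ let us assume $|t|\le\sqrt{2\ell}+1$.

Put
$$J=\lceil\log_2n\rceil+1,\qquad r=\frac w{3J+3},\qquad T=\{b\in3r\mathbb Z:|b|\le\sqrt{2\ell}+2\}.$$
Note that $d(r)\le(w/r)^2d(w)\le Kd(w)$. Let $\mathcal N=\mathcal N_r$ if $r^{-\alpha}\le d(r)$, and $\mathcal N=\{\emptyset\}$ otherwise. In both cases $\log|\mathcal N|\le K(d(r)\wedge r^{-\alpha})$. Each of the three events used below fails with probability at most $e^{-2\ell}$, which suffices for the union bound over $w$.

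*Step 1: perturbing the direction.* Write $x_j=\langle x,e_j\rangle$. By Minkowski's and Markov's inequalities, the set
$$\mathcal G=\Big\{x:\sum_j\frac{x_j^2}{\lambda_j+r^2}\le C_3\ell\,d(r)\Big\}$$
has measure at least $1-e^{-3\ell}$ for a suitable $C_3$. We work on the event that $\mathcal G$ contains the sample.

Put $\beta=2C_3\ell^2d(r)$, and define product measures on sequences $\vartheta$ by
$$\pi=\bigotimes_jN(0,1/\beta),\qquad\rho_\theta=\bigotimes_jN\Big(\theta_j,\frac{r^2}{\beta(\lambda_j+r^2)}\Big).$$
Then
$$\mathrm{KL}(\rho_\theta\,|\,\pi)\le\frac\beta2+\frac12\sum_j\log(1+\lambda_j/r^2)\le Kd(r).$$
Interpret $\langle x,\vartheta\rangle$ as the upper limit of the partial sums of $\sum_jx_j\vartheta_j$. For $x\in\mathcal G$ and $\vartheta\sim\rho_\theta$, it is Gaussian with mean $\langle x,\theta\rangle$ and variance at most $r^2/(2\ell)$. Hence
$$\rho_\theta\big(|\langle x,\vartheta\rangle-\langle x,\theta\rangle|>r\big)\le1/n.\tag{4.9}$$

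*Step 2: a deviation bound.* For $b\in T$ and $B\in\mathcal N$, let $f_\vartheta=1_{H_{\vartheta,b}}-1_B$. For fixed $s\in(0,1]$,
$$\mathbb E\exp\big(ns(\mu_n-\mu)f_\vartheta-ns^2\mu|f_\vartheta|\big)\le1.$$
Integrate over $\pi$. Then apply Markov's inequality, a union bound over $(b,B)$, and the Donsker–Varadhan inequality. With the required probability, for all $\theta,b,B$,
$$\int(\mu_n-\mu)f_\vartheta\,d\rho_\theta\le s\int\mu|f_\vartheta|\,d\rho_\theta+\frac{Kd(r)}{sn}.$$
Combine this with (4.9) and with Hoeffding's inequality for the sets of $\mathcal N$. We obtain
$$F_{\theta,n}(b-r)\le F_\theta(b+r)+s\big(\eta_\theta(b,r)+\mu(H_{\theta,b}\triangle B)\big)+\frac{Kd(r)}{sn}+K\sqrt{\frac{d(r)\wedge r^{-\alpha}}n}.$$
If $\mathcal N=\mathcal N_r$, choose $B$ by Proposition 4.8 and take $s=cr/\ell^2$. Otherwise take $s=1\wedge\sqrt{d(r)/n}$. In both cases,
$$F_{\theta,n}(b-r)\le F_\theta(b+r)+\eta_\theta(b,r)+\Delta(w)/2.\tag{4.10}$$

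*Step 3: choosing $b$.* The interval $(t,t+w]$ contains $J$ disjoint intervals $[b_j-r,b_j+r]$ with $b_1<\dots<b_J$ in $T$. Put
$$q_j=F_\theta(t+w)-F_\theta(b_j+r)+1/n.$$
Suppose that $\eta_\theta(b_j,r)>q_j$ for all $j$. Then $q_{j-1}>2q_j$, so $\eta_\theta(b_1,r)>2^{J-1}/n\ge1$, which is impossible. Hence $\eta_\theta(b_j,r)\le q_j$ for some $j$. With $b=b_j$, (4.10) gives
$$F_{\theta,n}(t)\le F_\theta(t+w)+1/n+\Delta(w)/2.\qquad∎$$

### 4.5. Proofs of the Wasserstein bounds

*Proof of Theorems 3.1 and 3.2 and of the upper bounds in Theorem 3.5.* We first remove the tails. Suppose $Y$ satisfies Assumption 2.1. Integrating that assumption against a Gaussian $y$ in finitely many coordinates, and passing to the limit, gives
$$\mathbb Ee^{|Y|^2/4}\le\prod_j(1-\lambda_j/2)^{-1/2}\le e^{d/2}.\tag{4.11}$$
For each $k\le n$, apply this to the at most $(2n)^k$ vectors $Y=k^{-1/2}\sum_{i\in I}\pm X_i$ with $|I|=k$. With probability at least $1-\delta/2$, all of them satisfy $|Y|^2\le2d+Ck\ell$.

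On this event, for every unit $\theta$, the $k$th largest of the numbers $|\langle X_i,\theta\rangle|$ is at most $\sqrt{2d/k}+R$, where $R=C\sqrt\ell$. Clipping $(\mu_n)_\theta$ to $[-R,R]$ therefore has transport cost at most
$$\frac1n\sum_{k\le n}\Big(\frac{2d}k\Big)^{p/2}\le K\Big[\Big(\frac dn\Big)^{p/2}+\frac{d^{p/2}}n\Big].$$
Clipping $\mu_\theta$ costs at most $C/n$.

Now work also on the event of Theorem 3.6, with $\delta/2$ in place of $\delta$. Let $(U_n,U)$ be the quantile coupling of the two marginals. Let $Q\le2R$ be the distance between their clipped values.

If $Q>2w$, there is $b\in w\mathbb Z\cap[-R,R]$ such that one of $U_n,U$ is at most $b$ and the other exceeds $b+w$. These two events have probabilities $(F_{\theta,n}(b)-F_\theta(b+w))_+$ and $(F_\theta(b)-F_{\theta,n}(b+w))_+$. Thus
$$\mathbb P(Q>2w)\le CR\,\Delta(w)/w\qquad(1/n\le w\le1).$$
Integrating this bound gives, for every $w_0\in[1/n,1]$,
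$$\overline{\mathcal W}_p(\mu_n,\mu)^p\le K\Big[\Big(\frac dn\Big)^{p/2}+\frac{d^{p/2}}n+w_0^p+\max_{w_0\le w\le1}w^{p-1}\Delta(w)\Big].\tag{4.12}$$

For Theorem 3.1, the case $d>n$ follows from $Q\le2R$. If $d\le n$, take $w_0=\sqrt{d/n}$ and use $d(w)\le d$. For $w\in[w_0,1]$,
$$w^{p-2}\frac dn\le\Big(\frac dn\Big)^{p/2}+\frac{d^{p/2}}n,\qquad w^{p-1}\sqrt{d\wedge w^{-\alpha}}\le d^{\left(\frac12-\frac{p-1}\alpha\right)_+}.$$
So the right side of (4.12) is at most $KR_\alpha(n,d)$.

For Theorem 3.5, take $w_0=1/n$ and use $d(w)\le d/w^2$. Since $p\ge5$, we have $w^{p-1}\Delta(w)\le K(d/n+n^{-1/2})$.

For the expectations, take $\delta=n^{-2}$. By (4.11), the variable $\overline{\mathcal W}_p(\mu_n,\mu)^p$ has $L^2$-norm at most $Cd^{p/2}$. The exceptional event therefore contributes at most $Cd^{p/2}/n$. ∎

*Proof of Proposition 3.3 and of the lower bound in Theorem 3.5.* Let $X=\sum_j\sqrt{\lambda_j}\,\varepsilon_je_j$ with independent uniform signs $\varepsilon_j$. Both assumptions hold, and $|X|^2=d$.

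In the direction $e_1$, the transport cost is $2^p|\mu_n(x_1=1)-1/2|$. Its mean is at least $c/\sqrt n$.

In the direction $\theta=X_1/\sqrt d$, the empirical marginal has mass at least $1/n$ at $\sqrt d$, while $\mu_\theta((\sqrt d/2,\infty))\le e^{-d/8}$. If $e^{-d/8}\le1/(2n)$, the cost is at least $cd^{p/2}/n$. Otherwise $d<8\log(2n)$, so $d^{p/2}/n\le C/\sqrt n$. This proves the lower bound in Theorem 3.5.

Now let $\Sigma=I$ and let $\bar X$ be the sample mean. Choose $\theta\in\{\pm d^{-1/2}\}^d$ with the signs of $\bar X$. Then $\mathcal W_1((\mu_n)_\theta,\mu_\theta)\ge\langle\bar X,\theta\rangle$, and the right side has mean at least $c\sqrt{d/n}$. Jensen's inequality gives the term $(d/n)^{p/2}$.

Both of these marginals live on the same arithmetic progression of step $2/\sqrt d$. For them $\mathcal W_p^p\ge(2/\sqrt d)^{p-1}\mathcal W_1$, which gives the term $d^{1-p/2}/\sqrt n$. ∎

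## 5. Conclusion

For subgaussian measures and $p>1$, the factor $\sqrt d$ in front of $n^{-1/2}$ in (1.1) is never needed. For $p\ge5$ it disappears entirely, up to logarithms.

Three questions remain.

1. For dependent coordinates, $1<p<5$ and large $n$, our upper and lower bounds differ by a power of $d$. Proposition 4.8 with $\alpha=2$ for all subgaussian measures would close this gap.
2. In Hilbert spaces we have identified the rate in terms of $\operatorname{tr}\Sigma$ only for $p\ge5$.
3. We have not optimised the logarithmic factors.
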